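\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\barE}{\overline{\mathcal{E}}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
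\DeclareMathOperator{\poly}{poly}

\title{Beyond the Concavity Threshold: The Smoothed Query Complexity of\\
Sampler-based Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampler-based methods for entropy-regularized Wasserstein distributionally robust optimization (DRO) draw from a conditional worst-case distribution at each data point. For quadratic transport cost, an $L$-smooth loss and penalty parameter $\tau$, this distribution is log-concave when $\tau L\le1$. We study the cost of passing this threshold for $M$-Lipschitz losses on $\R^d$ when the data carry Gaussian noise of covariance $s^2I$. Let $\chi=(\tau L-1)(1+\tau M/(s\sqrt d))$. Suppose that $\tau L\le 2$ or $\tau M\le s\sqrt d$, and that the entropic regularization $\epsilon$ is below an explicit, polynomially small level. We prove that every algorithm needs order $(1+c\chi)^{d/2}$ queries, both to sample and to find a stationary point of the DRO objective. Conversely, for every $\epsilon>0$, a birth--death version of the proximal sampler reaches average total variation error $\eta$ with $(1+C\chi)^{d/2}$ queries, up to factors polynomial in $d$, $1/\eta$ and the logarithms of the other parameters. Here $c$ and $C$ are universal constants. The dependence on $1/\epsilon$ is thus polylogarithmic, whereas Langevin dynamics can need exponential time. When $\tau M\le s\sqrt d$, sampling at a cost polynomial in $d$ and $\log(1/\epsilon)$ is possible exactly up to $\tau L=1+O(\log d/d)$.
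\end{abstract}

\section{Introduction}\label{sec:intro}

Entropy-regularized Wasserstein DRO, or Sinkhorn DRO \citep{wang2021}, trains a model against an adversary who may move the data at a price. For a data distribution $\rho_0$ on $\R^d$ and quadratic transport cost, its penalized form is, up to an additive constant,
\begin{equation}\label{eq:dro}
\min_\theta\ \Phi(\theta),\qquad
\Phi(\theta)=\frac{\epsilon}{2\tau}\,\E_{x\sim\rho_0}\log\int
\exp\Big(\frac{2\tau\ell(\theta,y)-|y-x|^2}{\epsilon}\Big)\dd y .
\end{equation}
The normalized integrand is the conditional worst-case distribution $\pi_x$. The mixture $\pi_Y=\E_{x\sim\rho_0}\pi_x$ is the worst-case distribution, and $\nabla\Phi=\E_{\pi_Y}\nabla_\theta\ell$. \citet{xu2025} build a general method on this identity: draw $x$, run a sampler for $\pi_x$, and take a stochastic gradient step in $\theta$.

A main attraction of sampling is that it might remove the condition $\tau L<1$ of \citet{sinha2018}, where $L$ is the smoothness of the loss in $y$. That condition makes the inner maximization concave. The guarantees of \citet{xu2025} leave open how far one can get. Their rejection sampler has cost logarithmic in $1/\epsilon$, but is analyzed at $\tau L=1/d$ (their Theorem~C.5). Their Langevin sampler allows any $\tau$, but pays for a log-Sobolev inequality (LSI) whose constant can be exponentially small in $1/\epsilon$ (their Theorem~5.5). They suggest that a birth--death mechanism may avoid this constant.

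Our starting point is a feature of their outer-loop analysis: it needs the sampler to be accurate only \emph{on average over the data point} (their Assumption~5.1). The point $x$ enters $\pi_x$ as a linear tilt, so noise in the data perturbs the inner problem at random. Hard instances built around one particular $x$ need not survive this perturbation. We therefore ask for the \emph{smoothed} complexity, in the sense of \citet{spielman2004}: the loss is adversarial, and $\rho_0=\mu*\calN(0,s^2I)$. An empirical distribution $\mu$ with Gaussian data augmentation is an example.

\paragraph*{Contributions.}
Let the loss be $L$-smooth and $M$-Lipschitz in $y$, with $\tau L>1$. Our bounds are governed by the number
\begin{equation}\label{eq:chi}
\chi=(\tau L-1)\Big(1+\frac{\tau M}{s\sqrt d}\Big).
\end{equation}
\begin{enumerate}
\item If $\tau L\le2$ or $\tau M\le s\sqrt d$, and $\epsilon$ is below the level \eqref{eq:eps0}, every algorithm needs order $(1+c\chi)^{d/2}$ queries. This holds for sampling (Theorem~\ref{thm:lower}) and for the DRO problem itself (Theorem~\ref{thm:dro-lower}). It covers every particle method that accesses the loss through values and gradients.
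\item For every $\epsilon>0$, a birth--death proximal sampler attains $(1+C\chi)^{d/2}$, up to factors polynomial in $d$, the inverse accuracy and the logarithms of the other parameters (Theorem~\ref{thm:upper}). It assumes no LSI. Under standard bounds on the $\theta$-derivatives, the resulting DRO algorithm is also polylogarithmic in $1/\epsilon$ (Theorem~\ref{thm:dro-upper}). Noise in the data does not give Langevin dynamics this property (Proposition~\ref{prop:langevin}).
\item When $\tau M\le s\sqrt d$, the two bounds place the end of polynomial sampling complexity at $\tau L=1+\Theta(\log d/d)$ (Corollary~\ref{cor:window}).
\end{enumerate}
The delicate regime is $\chi\ll1$, where the complexity $e^{\Theta(\chi d)}$ is far below $2^d$. There the lower bound must hide a mode in a set of coordinates that is chosen by the noise, after the loss is fixed. The upper bound must search globally without ever subdividing a ball into a grid.

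\section{Preliminaries}

\subsection{The Smoothed Model}

\begin{assumption}\label{as:model}
For every $\theta$, the function $\ell(\theta,\cdot)$ is $M$-Lipschitz and has an $L$-Lipschitz gradient, with $\tau L>1$. The data distribution is $\rho_0=\mu*\calN(0,s^2I)$, where $s>0$ and $\mu$ has a finite first moment.
\end{assumption}

When $\theta$ is fixed we write
\[
f=\tau\ell(\theta,\cdot),\qquad R=\tau M,\qquad \delta=\tau L-1,\qquad T=\epsilon/2,\qquad D=d+R\sqrt d/s .
\]
Then $f$ is $R$-Lipschitz and $(1+\delta)$-smooth, $\chi=\delta D/d\ge\delta$, and
\[
\pi_x\propto e^{-U_x/T},\qquad U_x(y)=\tfrac12|y-x|^2-f(y).
\]
A \emph{query} returns the value and gradient of the loss at one point. Algorithms may be randomized and adaptive, and they know all parameters. An algorithm with $Q$ queries makes at most $Q$ on every run. A sampler has \emph{average error} $\eta$ if its output law $\widehat\pi_x$ on input $x$ satisfies $\E_{x\sim\rho_0}\TV(\widehat\pi_x,\pi_x)\le\eta$.

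The letters $c,C$ denote positive universal constants. We write $\varphi_\sigma$ for the density of $\calN(0,\sigma^2I)$, $\xi$ for a standard Gaussian vector, and $\Var(\nu)$ for the trace of the covariance of $\nu$.

\subsection{The Restricted Gaussian Oracle}

For $\lambda>0$ and $z\in\R^d$, define
\begin{equation}\label{eq:rgo}
I(z)=\int e^{-(U_x(y)+\lambda|y-z|^2/2)/T}\dd y,\qquad
\nu_z(\mathrm dy)=\frac{e^{-(U_x(y)+\lambda|y-z|^2/2)/T}}{I(z)}\dd y,
\end{equation}
and let $b(z)$ be the mean of $\nu_z$. We suppress the dependence on $x$ and $\lambda$. Drawing from $\nu_z$ is the backward step of the proximal sampler \citep{lee2021,chen2022}. For $\lambda=2\delta$, the potential of $\nu_z$ is $(\delta/T)$-strongly convex and $((2+3\delta)/T)$-smooth. Its minimizer is within distance $R$ of $(x+\lambda z)/(1+\lambda)$.

We use the following standard consequence of the ellipsoid method and the rounding, sampling and integration algorithms of \citet{lovasz2006}.

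\begin{fact}\label{fact:lv}
Let $V$ be $\alpha$-strongly convex and $\beta$-smooth on $\R^d$, and let a point within distance $r$ of its minimizer be given. For $\eta,\zeta\in(0,1/2]$, each of the following takes $\poly(d,1/\eta,\log(1/\zeta),\log(2+\beta/\alpha+\beta r^2))$ queries to $V$ and $\nabla V$:
\begin{enumerate}
\item drawing from the density proportional to $e^{-V}$ within total variation $\zeta$;
\item estimating $\log\int e^{-V}$ within $\eta$, with failure probability at most $\zeta$.
\end{enumerate}
\end{fact}

\section{A Lower Bound for Sampling from Worst-case Distributions}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\rho_0=\calN(0,s^2I)$ and $\tau L>1$. Suppose that $\tau L\le2$ or $\tau M\le s\sqrt d$, and that
\begin{equation}\label{eq:eps0}
\epsilon\le\epsilon_0:=\frac{c\,R^2}{d(1+\delta)}\cdot\frac{h}{\log((2+\delta)/h)},
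\qquad h:=\delta\min\{\chi,1/\chi\}\le1 .
\end{equation}
Consider an algorithm with $Q$ queries whose output law is within total variation $1/2$ of $\pi_Y$ for every $M$-Lipschitz, $L$-smooth loss. Then
\begin{equation}\label{eq:lower}
Q\ge c\,(1+c\chi)^{d/2}-1 .
\end{equation}
In particular, \eqref{eq:lower} holds for every sampler with average error $1/2$.
\end{theorem}

The construction starts from a separable convex potential whose one-dimensional factors have periodically placed affine pieces. When $\chi$ is small, a random $x$ makes one such piece almost level in about $\chi d$ coordinates. These coordinates can be moved cheaply. We add a bump of curvature $\delta$ that rewards agreement with a secret vector on \emph{any} set of that many coordinates. A single secret then serves for most data points, and each query detects it with probability $e^{-\Omega(\chi d)}$. See Appendix~\ref{ap:lower}.

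\begin{remark}[Noiseless data]
Fix $d,\tau,M$ and $L$ with $1<\tau L\le2$. A sampler that is accurate for every $x$ is accurate for every noise level. Choose $s$ so that $\chi$ is a small multiple of $1/(\epsilon\log(1/\epsilon))$. Theorem~\ref{thm:lower} then gives $Q=\Omega((\epsilon\log(1/\epsilon))^{-d/2})$ as $\epsilon\to0$. So no polylogarithmic dependence on $1/\epsilon$ is possible beyond $\tau L=1$ without averaging over $x$.
\end{remark}

\section{A Birth--Death Proximal Sampler and Its Analysis}

\subsection{Langevin Dynamics Remains Slow}

Up to a time change, the Wasserstein gradient flow sampler of \citet{xu2025} is
\begin{equation}\label{eq:langevin}
\mathrm dY_t=-\nabla U_x(Y_t)\dd t+\sqrt{\epsilon}\dd W_t,\qquad Y_0=x .
\end{equation}
The usual metastability example is stable under perturbations of $x$.

\begin{proposition}\label{prop:langevin}
Let $d=1$, $\delta>0$, $a=R\delta/(8(1+\delta))$ and $f'(y)=\min\{R,(1+\delta)y_+\}$. For every $x\in[-2a,-a]$, we have $\pi_x(y>0)\to1$ as $\epsilon\to0$, while the solution of \eqref{eq:langevin} satisfies
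$\Prob(Y_t>0)\le(1+t/2)\,e^{-a^2/(2\epsilon)}$.
\end{proposition}

The interval $[-2a,-a]$ has positive $\rho_0$-probability that does not depend on $\epsilon$. Reaching a small enough constant average error therefore takes time $e^{\Omega(1/\epsilon)}$.

\subsection{Counting Competing Modes}

Although noise does not remove barriers, it limits the number of competing modes. The next lemma is a weighted count of the approximate fixed points of $b$, at every scale.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:model}, for all $\lambda,\sigma>0$,
\[
\E_{x\sim\rho_0}\int\varphi_\sigma\big(z-b(z)\big)\dd z\le e^{\lambda D}.
\]
\end{lemma}

The right-hand side involves neither $\sigma$ nor $\epsilon$. The proof uses that $\nu_z$ depends on $(x,z)$ only through $x+\lambda z$, so that $x$ can be integrated out explicitly. The lemma suggests following all competing modes from coarse to fine scales with a population of fixed size.

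\subsection{The Sampler}

Fix $\eta\in(0,1/2]$. Set
\[
\lambda=2\delta,\qquad \kappa=\max\{1,\chi\},\qquad
\sigma_j=2^j\sqrt{T/\lambda},\qquad T_j=\lambda\sigma_j^2=4^jT .
\]
Let $J$ be the least positive integer with $\sigma_{J-1}\ge(R+\sqrt{Td})/\eta$, and put
\begin{gather*}
k=2d\min\{1,\chi\}+\log\frac{J+1}{\eta},\qquad r_j=48\sigma_j\sqrt k,\\
N=\lceil\kappa^{d/2}e^{53k}\rceil,\qquad B=\lceil e^{10^4k}\rceil,\qquad w_0=e^{-1352k}.
\end{gather*}
We have not tried to optimize the numerical constants.

\begin{algorithm}[ht]
\caption{Worst-case Distribution Sampler via Proximal Birth--Death}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a data point $x$. Set $\calS_J=\{x\}$.
\FOR{$j=J-1,\dots,0$}
\STATE \textbf{Birth:} for each $z\in\calS_{j+1}$, repeat $B$ times independently: draw $z'=z+\sigma_j\xi$, then $y\sim\nu_{z'}$, and record both $z'$ and $y$ as candidates.
\STATE For each candidate $u$, compute $\widehat I(u)$ with $|\log\widehat I(u)-\log I(u)|\le\eta$.
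\STATE \textbf{Death:} start from $\calS_j=\emptyset$ and scan the candidates in decreasing order of $\widehat I$. Add a candidate if it is farther than $r_j/2$ from all points of $\calS_j$. Stop if $|\calS_j|=N$.
\ENDFOR
\STATE Let $w(y)=\sum_{z\in\calS_0}\exp(-|y-z|^2/(2\sigma_0^2))$.
\STATE \textbf{Rejection:} repeat at most $\lceil6Nk/w_0\rceil$ times: pick $z\in\calS_0$ with probability proportional to $\widehat I(z)$, draw $y\sim\nu_z$, and return $y$ with probability $\min\{1,w_0/w(y)\}$.
\STATE If no draw was accepted, return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:model} hold. For every $\epsilon>0$, Algorithm~\ref{alg:main}, implemented with Fact~\ref{fact:lv}, has average error at most $16\eta$. It uses at most
\[
(1+C\chi)^{d/2}\,\poly(d,1/\eta,\Lambda)\ \text{ queries},\qquad
\Lambda:=\log\big(2+\chi+1/\delta+R^2/\epsilon\big).
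\]
\end{theorem}

The backward step is what avoids a cost of $2^d$. At a low-energy point, the forward step moves a distance of order $\sigma_j\sqrt d$. The backward step returns to within $O(\sigma_j\sqrt k)$ of that point with constant probability. The search therefore behaves as if the dimension were $k$. See Appendix~\ref{ap:upper}.

\begin{corollary}[Critical window]\label{cor:window}
Consider a sequence of problem classes as in Assumption~\ref{as:model}, with $d\to\infty$ and $\tau M\le s\sqrt d$. Average error $1/2$ is achievable for all $\epsilon>0$ with $\poly(d,\log(2+R^2/\epsilon))$ queries if and only if $\tau L\le1+O(\log d/d)$.
\end{corollary}

\section{Optimization Complexity Analysis}

We now return to problem \eqref{eq:dro}, with $\theta$ unconstrained in a Euclidean space.

\begin{assumption}\label{as:theta}
The loss is twice continuously differentiable in $\theta$, with $|\nabla_\theta\ell|\le G$ and $\|\nabla_\theta^2\ell\|\le L_\theta$. The map $y\mapsto\nabla_\theta\ell(\theta,y)$ is $L_f$-Lipschitz. The initial point satisfies $\Phi(\theta^0)-\inf\Phi\le\Delta$.
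\end{assumption}

Smoothness of $\Phi$, which \citet{xu2025} assume, can be proved here with a constant independent of $\epsilon$.

\begin{theorem}[Complexity of DRO]\label{thm:dro-upper}
Under Assumptions~\ref{as:model} and~\ref{as:theta}, $\Phi$ is $L_\Phi$-smooth with $L_\Phi=L_\theta+\tau L_f^2D$. Let $0<\epsilon_{\rm opt}\le G$. Run stochastic gradient descent with a fresh $x\sim\rho_0$ and one call to Algorithm~\ref{alg:main} at each step. A uniformly chosen iterate $\widehat\theta$ satisfies $\E|\nabla\Phi(\widehat\theta)|^2\le\epsilon_{\rm opt}^2$ after
\[
\Big\lceil\frac{16L_\Phi\Delta G^2}{\epsilon_{\rm opt}^4}\Big\rceil\,(1+C\chi)^{d/2}\,
\poly(d,G/\epsilon_{\rm opt},\Lambda)\ \text{ queries}.
\]
\end{theorem}

The exponential factor cannot be avoided by methods that do not sample, such as dual methods.

\begin{theorem}[Lower bound for DRO]\label{thm:dro-lower}
Under the hypotheses on the parameters in Theorem~\ref{thm:lower}, there are $G>0$ and a family of losses with $\theta\in\R$ that satisfy Assumptions~\ref{as:model} and~\ref{as:theta}, with $L_\theta=G$, $L_f=M$ and $\Delta=2G$, such that the following holds. If an algorithm with $Q$ queries achieves $|\Phi'(\widehat\theta)|<G/10$ with probability at least $2/3$ on every member of the family, then $Q$ satisfies \eqref{eq:lower}.
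\end{theorem}

\section{Other Works and Discussion}

\citet{wang2025} gives double-loop and single-loop samplers for Sinkhorn DRO, also under an LSI. For smooth targets, \citet{zhou2026} show that the number of queries must grow linearly with the LSI condition number once the dimension is polylogarithmic in that number. For Lipschitz losses, \citet{brigati2024} give a dimension-free LSI that loses a factor $e^{O(1+R^2/\epsilon)}$ relative to the Gaussian. The optimal dimension-free cost of exactly sampling a Lipschitz tilt of a Gaussian is determined in \citet{tilting2026}. Dimension-free bounds of this kind show that Theorem~\ref{thm:lower} needs some upper limit on $\epsilon$.

The closest dimension-dependent results are those of \citet{holzmuller2023} and \citet{he2025}. They concern a single worst-case target, and in our setting their costs scale as $\epsilon^{-\Theta(d)}$. Hiding a bump in a flat region is a standard device in such lower bounds. What we add is a bump that survives a random tilt and uses only the excess curvature $\tau L-1$. To our knowledge, neither a tight dependence on this excess nor a general smoothed bound polylogarithmic in $1/\epsilon$ was known.

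Several ideas in the upper bound have precedents. Random linear perturbations isolate optima in discrete problems \citep{beier2006}, give quadratic growth in semialgebraic ones \citep{drusvyatskiy2016}, and stabilize nonconvex minimizers \citep{suggala2020}. The last effect is the one behind our bound on $L_\Phi$. Hierarchical search is known to be fast when near-optimal sets have bounded packing numbers \citep{munos2011}, and cloning successful particles is the idea of \citet{aldous1994}. Lemma~\ref{lem:count} is a first-moment computation in the style of the Kac--Rice formula. Our packing and Gaussian shift arguments are modeled on Sudakov-type inequalities \citep{ledoux1991}.

The results have limits. The constants $c$ and $C$ are far apart, and Algorithm~\ref{alg:main} is meant to establish a complexity bound rather than to be run. The noise must be independent of the current $\theta$, so a fixed noisy sample reused across iterations is not covered. We do not claim optimal dependence on $\eta$ or $\epsilon_{\rm opt}$. We also do not claim matching bounds when $\epsilon>\epsilon_0$, or when both $\tau L>2$ and $\tau M>s\sqrt d$.

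\appendix

\section{Proofs of Theoretical Results}

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:dro-lower}}\label{ap:lower}

If $d\chi$ is below a universal constant, the right-hand side of \eqref{eq:lower} is negative for small $c$. We may therefore assume that $d\chi$ is large.

\begin{lemma}[Hard family]\label{lem:hard}
Assume the hypotheses on the parameters in Theorem~\ref{thm:lower}, and $d\chi\ge C$. There are a function $f_0$, a number $H>0$, and a random smooth function $g_v:\R^d\to[0,1]$ that vanishes outside a closed set $\calH_v$, with the following properties.
\begin{enumerate}
\item[(a)] For all $v$ and $H'\in[H,3H]$, the function $f=f_0+H'g_v$ is $R$-Lipschitz and $(1+\delta)$-smooth.
\item[(b)] For every fixed $y$, we have $\Prob_v(y\in\calH_v)\le p_0:=(1+c\chi)^{-d/2}$.
\item[(c)] For every $f$ in (a), we have $\pi_Y(g_v>1/4)\ge0.8$.
\end{enumerate}
\end{lemma}

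\begin{proof}
Let $P=R/(20\sqrt{d(1+\delta)})$. Divide lengths by $P$, and divide $f$ and $T$ by $P^2$. This preserves $\delta$ and $\chi$, so we may assume $R=20\sqrt{d(1+\delta)}$. Put $s_1=\min\{1,s\}$ and $\chi'=\delta/s_1$. Since $\delta\le1$ or $R\le s\sqrt d$,
\[
\chi/30\le\chi'\le\chi .
\]

\textbf{1. The base potential.}
Let $\phi$ be the $4$-periodic function with $\phi(0)=0$, $\phi'(y)=y$ on $[-1,1]$ and $\phi'(y)=2-y$ on $[1,3]$. It is even, $1$-Lipschitz and $1$-smooth, and takes values in $[0,1]$. Put
\[
f_0(y)=\sum_i\phi(y_i),\qquad U_x^0(y)=\sum_iu_{x_i}(y_i),\qquad u_t(y)=\tfrac12(y-t)^2-\phi(y).
\]
Each $u_t$ is convex. For $t\in[0,2]$, the function $u_t(y)-t^2/2$ equals $-ty$ on $[-1,1]$. It attains its global minimum $-t-t^2/4$ at $1+t/2$. Write $x_i=4j_i+t_i$ with $j_i\in\mathbb Z$ and $|t_i|\le2$. By symmetry and periodicity, $u_{x_i}$ has a minimizer in $[1,3]+4\mathbb Z$, and
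\begin{equation}\label{eq:cheap}
u_{x_i}(y)-\min u_{x_i}\le3|t_i|\qquad\text{whenever }|y-4j_i|\le1 .
\end{equation}

The $t_i$ are independent and $\E|t_i|\le2s_1$. Moreover, for a universal $c_1>0$,
\begin{equation}\label{eq:soft}
\Prob(|t_i|\le u)\ge c_1u/s_1\qquad(0\le u\le s_1).
\end{equation}
For $s\le1$ this follows from the Gaussian density on $[-s,s]$. For $s>1$, the density of $x_i$ modulo $4$ is an average of translates of the corresponding density for $s=1$, which is bounded below.

\textbf{2. The bump.}
Fix a smooth $4$-periodic function $\psi_0:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and $0$ on $[1,3]$. Fix a smooth $\omega:\R\to[0,1]$ supported in $[-1,1]$, with $\omega(0)=1$. Let $v$ be uniform on $[-1/2,1/2]^d$. For $\psi\in\{\psi_0,1\}$, an integer $1\le n\le d$ and a real $\gamma\ge1$, define
\begin{gather*}
A(y)=\sum_i\psi(y_i),\qquad W_v(y)=\sum_i\psi(y_i)\sin^2(\pi(y_i-v_i)),\\
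g_v=\omega(2A/n-2)\,\omega(\gamma W_v/n),\qquad
\calH_v=\{n/2\le A\le3n/2,\ \gamma W_v\le n\}.
\end{gather*}

A nonnegative function $q$ on $\R$ with $|q''|\le C$ satisfies $(q')^2\le2Cq$. Applying this to each summand gives $|\nabla A|^2\le CA$ and $|\nabla W_v|^2\le CW_v$. The Hessians of $A$ and $W_v$ are diagonal and uniformly bounded. So on $\calH_v$, the squared gradients and the Hessian norms of both $2A/n$ and $\gamma W_v/n$ are at most $C\gamma/n$. By the chain rule there is a universal $C_0\ge1$ such that, everywhere,
\begin{equation}\label{eq:bump}
|\nabla g_v|^2\le C_0\gamma/n,\qquad\|\nabla^2g_v\|\le C_0\gamma/n .
\end{equation}
Set $H=\delta n/(3C_0\gamma)$.

For $u\ge0$, the bound $\sin(\pi t/2)\ge t$ on $[0,1]$ gives
\[
\E_ve^{-u\sin^2(\pi(y_i-v_i))}\le\int_0^1e^{-ut^2}\dd t
\le\int_0^1(1+2ut^2/3)^{-3/2}\dd t=(1+2u/3)^{-1/2}.
\]
Also $1+u\psi\ge(1+u)^\psi$ for $\psi\in[0,1]$. Markov's inequality applied to $e^{-\gamma W_v(y)}$ yields
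\begin{equation}\label{eq:hidden}
\Prob_v(\gamma W_v(y)\le n)\le e^n(1+2\gamma/3)^{-A(y)/2}.
\end{equation}

\textbf{3. The parameters.}
Let $K=10800C_0$. In each of two cases we verify (b) and the following claim: with probability at least $0.9$ over $x$,
\begin{equation}\label{eq:set}
\text{there is a set $\mathcal I$ of $n$ coordinates with }\ 3\sum_{i\in\mathcal I}|t_i|\le H/2 .
\end{equation}

\emph{Case $\chi'\ge K$.} Take $\psi=1$, $n=d$ and $\gamma=\chi'/(360C_0)\ge30$. Then $H=120s_1d$, and \eqref{eq:set} follows from Markov's inequality. Since $A=d$, the bound \eqref{eq:hidden} is at most $(1+\gamma/30)^{-d/2}$. This gives (b).

\emph{Case $\chi'<K$.} Take $\psi=\psi_0$, $\gamma=K$ and $n=\lfloor qd/2\rfloor$, where $q=c_1\chi'/(18C_0K)$. As $d\chi$ is large, $qd\ge40$. By \eqref{eq:soft}, each coordinate satisfies $|t_i|\le\delta/(18C_0K)$ with probability at least $q$. By Chebyshev's inequality, at least $n$ coordinates do so with probability at least $1-4/(qd)\ge0.9$. This proves \eqref{eq:set}. If $A(y)<n/2$, then $y\notin\calH_v$. Otherwise \eqref{eq:hidden} is at most $e^{-n}$, because $(1+2K/3)^{1/4}\ge e^2$. Since $n\ge c\chi d$, this gives (b).

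In both cases $H\ge c_2dh$ for a universal $c_2>0$, and $\gamma\ge\delta/(360C_0)$. By \eqref{eq:bump}, $f$ is $(1+\delta)$-smooth. Its Lipschitz constant is at most
\[
\sqrt d+\delta\sqrt{n/(C_0\gamma)}\le\sqrt d+\sqrt{360\,\delta d}\le R .
\]
This proves (a).

\textbf{4. The bump carries the mass.}
Suppose that \eqref{eq:set} holds. Set $y_i=4j_i+v_i$ for $i\in\mathcal I$. For any remaining coordinate, let $y_i$ be a minimizer of $u_{x_i}$ in $[1,3]+4\mathbb Z$. Then $A(y)=n$ and $W_v(y)=0$, so $g_v(y)=1$. By \eqref{eq:cheap},
\[
\min U_x\le\min U_x^0+H/2-H'.
\]
On $\{g_v\le1/4\}$ we have $U_x\ge U_x^0-H'/4$.

For small $c$, condition \eqref{eq:eps0} gives $T\le1$. Since $u_t(y)\ge(y-t)^2/2-1$ and $\min u_t\le0$, it follows that $\int e^{-(u_t-\min u_t)/T}\le e\sqrt{2\pi}$. Since $U_x$ is $(2+\delta)$-smooth, $\int e^{-(U_x-\min U_x)/T}\ge(2\pi T/(2+\delta))^{d/2}$. Together these bounds give
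\[
\pi_x(g_v\le1/4)\le e^{-H/(4T)}\Big(\frac{e^2(2+\delta)}{T}\Big)^{d/2}.
\]
Write $T=h/t$. The logarithm of the right-hand side is at most
\[
-d\Big[\frac{c_2t}{4}-\frac12\log\frac{e^2(2+\delta)t}{h}\Big].
\]
This is below $-3$ whenever $t\ge C\log((2+\delta)/h)$, which \eqref{eq:eps0} ensures for small $c$. Averaging over $x$ gives $\pi_Y(g_v>1/4)\ge0.9^2\ge0.8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on $f_0$. Its queries and output are independent of $v$. By (b), they all avoid $\calH_v$ with probability at least $1-(Q+1)p_0$. On this event, the run on $f_0+Hg_v$ with the same randomness is identical. So for some $v$, the output on $f_0+Hg_v$ lies in $\{g_v>1/4\}$ with probability at most $(Q+1)p_0$. By (c), an error of at most $1/2$ requires $(Q+1)p_0\ge0.3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dro-lower}]
For $\beta\in\{-1,1\}$, define
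\[
\tau\ell_{v,\beta}(\theta,y)=f_0(y)+H(2+\beta\sin\theta)g_v(y)-H\cos\theta,\qquad G=2H/\tau .
\]
By (a), Assumption~\ref{as:model} holds and $Hg_v$ is $R$-Lipschitz. Hence Assumption~\ref{as:theta} holds with the stated constants. We have
\[
\Phi'(\theta)=\frac H\tau\big(\sin\theta+\beta\cos\theta\,\E_{\pi_Y}g_v\big),
\]
and $\E_{\pi_Y}g_v\ge0.2$ for every $\theta$ by (c). If $\beta\sin\theta\cos\theta\ge0$, the two terms do not cancel and $|\Phi'(\theta)|\ge0.2H/\tau=G/10$. Success therefore requires $\beta\sin\widehat\theta\cos\widehat\theta<0$.

Take $\beta$ uniform and independent of $v$. Couple the run with the run on the loss $(f_0-H\cos\theta)/\tau$, whose output is independent of $\beta$. The two runs differ with probability at most $Qp_0$. Thus $2/3\le1/2+Qp_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:langevin}}

Normalize $f(0)=0$. Then $U_x\ge0$ on $(-\infty,0]$. Since $f(y)\ge Ry-R^2/(2(1+\delta))$, we have $U_x(x+R)\le-Rx-4aR<0$. Laplace's principle gives the first claim.

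Until $Y_t$ reaches $0$, the process $Y_t-x$ has generator $T\partial_u^2-u\partial_u$. This generator maps $V(u)=e^{u^2/(4T)}$ to $(1/2-u^2/(4T))V(u)\le1/2$. By Dynkin's formula, $|Y-x|$ reaches $a$ by time $t$ with probability at most $(1+t/2)/V(a)$. \qed

\subsection{Proof of Lemma \ref{lem:count}}

By averaging over $\mu$, we may take $x\sim\calN(\bar x,s^2I)$. With $p=x+\lambda z$,
\[
\nu_z(\mathrm dy)\propto\exp\Big(\frac{\langle p,y\rangle+f(y)-(1+\lambda)|y|^2/2}{T}\Big)\dd y .
\]
Integration by parts gives $(1+\lambda)b(z)=p+v(p)$, where $v(p)=\int\nabla f\dd\nu_z$. This vector depends only on $p$, and $|v(p)|\le R$. Therefore
\[
\lambda(z-b(z))=\frac{p-\lambda v(p)}{1+\lambda}-x .
\]
Change variables from $z$ to $p$, and then integrate over $x$ by Tonelli's theorem. With $\tilde s^2=s^2+\lambda^2\sigma^2$, the quantity to be bounded equals
\[
\int\varphi_{\tilde s}\Big(\frac{p-\lambda v(p)}{1+\lambda}-\bar x\Big)\dd p
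=(1+\lambda)^d\int\varphi_{\tilde s}\big(u-\tilde v(u)\big)\dd u,
\qquad|\tilde v|\le\lambda R .
\]
For $t>0$ we have $|u-\tilde v|^2\ge|u|^2/(1+t)-|\tilde v|^2/t$. So the last integral is at most $(1+t)^{d/2}\exp(\lambda^2R^2/(2ts^2))$. The choice $t=\lambda R/(s\sqrt d)$ bounds it by $e^{\lambda R\sqrt d/s}$. Finally, $(1+\lambda)^d\le e^{\lambda d}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{ap:upper}

For any $\lambda>0$, define
\[
\calE_\lambda(z)=-T\log\int e^{-\lambda|y-z|^2/(2T)}\pi_x(\mathrm dy),\qquad
F(z)=\tfrac\lambda2\Var(\nu_z)+T\KL(\nu_z|\pi_x)\ge0 .
\]
The energy $\calE_\lambda$ is nonnegative and equals $-T\log I$ up to an additive constant. By the Gibbs variational principle, $\calE_\lambda(u)$ is the minimum over $\nu$ of $\frac\lambda2\int|y-u|^2\dd\nu+T\KL(\nu|\pi_x)$, attained at $\nu_u$. Testing with $\nu_z$ gives
\begin{equation}\label{eq:envelope}
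\calE_\lambda(u)\le F(z)+\tfrac\lambda2|u-b(z)|^2\quad\text{for all }u,\qquad\text{with equality at }u=z .
\end{equation}
In particular,
\begin{equation}\label{eq:halfspace}
\calE_\lambda(z+u)\le\calE_\lambda(z)+\tfrac\lambda2|u|^2\qquad\text{whenever }\langle u,z-b(z)\rangle\le0 .
\end{equation}

From now on $\lambda=2\delta$. Put
\[
\barE=\calE_\lambda-\tfrac{Td}2\log\kappa,\qquad
\calZ(t)=\Big(\frac\lambda{2\pi t}\Big)^{d/2}\int e^{-\barE(z)/t}\dd z .
\]
We always have $k>1$. If $\chi\le1$, then $\barE=\calE_\lambda$. If $\chi>1$, then $k\ge2d$.

\begin{lemma}[Volume]\label{lem:volume}
For every $t\ge T$, we have $\E_x\calZ(t)\le\kappa^{d/2}e^{2d\min\{1,\chi\}}$.
\end{lemma}

\begin{proof}
Let $\lambda'=\lambda/\kappa$, so that $\lambda'D=2d\min\{1,\chi\}$. Then
\[
e^{-\barE/T}=(2\pi T/\lambda')^{d/2}\,\pi_x*\varphi_{\sqrt{T/\lambda}},\qquad
e^{-\calE_{\lambda'}/T}=(2\pi T/\lambda')^{d/2}\,\pi_x*\varphi_{\sqrt{T/\lambda'}} .
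\]
The second function is the convolution of the first with a probability measure. Jensen's inequality for the concave map $u\mapsto u^{T/t}$ gives $\int e^{-\barE/t}\le\int e^{-\calE_{\lambda'}/t}$. By the equality case of \eqref{eq:envelope}, $\calE_{\lambda'}(z)\ge\frac{\lambda'}2|z-b(z)|^2$, where $b$ is taken with parameter $\lambda'$. Now apply Lemma~\ref{lem:count} with $\lambda'$ and $\sigma^2=t/\lambda'$.
\end{proof}

Call $x$ \emph{good} if $\calZ(T_j)\le\kappa^{d/2}e^k$ for all $0\le j\le J$. By Markov's inequality and a union bound, $x$ is good with probability at least $1-\eta$.

\begin{lemma}[Typical samples are near low-energy points]\label{lem:typical}
Let $x\sim\rho_0$, $Y\sim\pi_x$ and $Z=Y+\sigma_0\xi$. Set $m=b(Z)$ if $\chi\le1$, and $m=Z$ otherwise. With probability at least $1-2\eta$,
\[
\barE(m)\le4Tk\qquad\text{and}\qquad|Y-m|\le4\sigma_0\sqrt k .
\]
\end{lemma}

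\begin{proof}
Given $x$, the density of $Z$ is $(2\pi\sigma_0^2)^{-d/2}e^{-\calE_\lambda/T}$. Given $(x,Z)$, the law of $Y$ is $\nu_Z$.

Suppose $\chi\le1$. The equality case of \eqref{eq:envelope} and Lemma~\ref{lem:count} give
\[
\E e^{F(Z)/T}=\E_x\int\varphi_{\sigma_0}(z-b(z))\dd z\le e^{2d\chi}.
\]
So $F(Z)\le Tk$ with probability at least $1-\eta$. On this event, $\barE(m)\le Tk$ by \eqref{eq:envelope}, and $\Var(\nu_Z)\le2\sigma_0^2k$.

Under an $\alpha$-strongly log-concave law, a $1$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-\alpha u^2/2}$ \citep[Chapter~5]{bakry2014}. For $\nu_Z$ we have $\alpha=1/(2\sigma_0^2)$. Hence $|Y-m|\le(\sqrt2+2)\sigma_0\sqrt k$, except with conditional probability $e^{-k}\le\eta$.

Suppose $\chi>1$. By Lemma~\ref{lem:volume},
\[
\E e^{\barE(Z)/(2T)}=(2/\kappa)^{d/2}\,\E_x\calZ(2T)\le2^{d/2}e^{2d}.
\]
So $\Prob(\barE(Z)>4Tk)\le2^{d/2}e^{2d-2k}\le\eta$. Gaussian concentration gives $\Prob(|\xi|>4\sqrt k)\le e^{-k}\le\eta$.
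\end{proof}

\begin{lemma}[Birth]\label{lem:birth}
Let $x$ be good and $0\le j<J$. Suppose that $\barE(m)\le4Tk$ and $|z-m|\le r_{j+1}$. Draw $z'=z+\sigma_j\xi$ and $y\sim\nu_{z'}$. With probability at least $e^{-9216k}/16$, some $u\in\{z',y\}$ satisfies
\begin{equation}\label{eq:success}
\barE(u)\le48T_jk\qquad\text{and}\qquad|u-m|\le r_j/2 .
\end{equation}
\end{lemma}

\begin{proof}
We first show that the probability is at least $1/4$ when $z=m$.

Suppose $\chi>1$. The direction and norm of $\xi$ are independent. So with probability at least $1/4$, both $\langle\xi,m-b(m)\rangle\le0$ and $|\xi|^2\le2d\le k$. Then $u=z'$ satisfies \eqref{eq:success} by \eqref{eq:halfspace}.

Suppose $\chi\le1$. For $a\in\R^d$, define
\[
\Gamma(a)=\tfrac\lambda2|a|^2-\calE_\lambda(m+a),\qquad
\mathcal C(a)=F(m+a)+\tfrac\lambda2|b(m+a)-m|^2 .
\]
Inequality \eqref{eq:envelope} says that
\[
\Gamma(a')\ge\lambda\langle a',b(m+a)-m\rangle-\mathcal C(a)\quad\text{for all }a',\qquad\text{with equality at }a'=a .
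\]
Thus $\Gamma$ is convex, and the choice $a'=2a$ gives $\mathcal C(a)\le\Gamma(2a)-2\Gamma(a)$. Two applications of Jensen's inequality give
\begin{align*}
\E\Gamma(\sigma_j\xi)&\ge\Gamma(0)\ge-4Tk,\\
\E\Gamma(2\sigma_j\xi)&\le T_{j+1}\log\E e^{\Gamma(\sigma_{j+1}\xi)/T_{j+1}}
=T_{j+1}\log\calZ(T_{j+1})\le4T_jk .
\end{align*}
Hence $\E\,\mathcal C(\sigma_j\xi)\le12T_jk$.

Condition on $z'=m+a$. Averaging \eqref{eq:envelope} over $y\sim\nu_{z'}$ gives
\[
\E\calE_\lambda(y)\le F(z')+\tfrac\lambda2\Var(\nu_{z'})\le2\mathcal C(a).
\]
Also $\frac\lambda2\E|y-m|^2\le\mathcal C(a)$. So the nonnegative variable $\calE_\lambda(y)+\frac\lambda2|y-m|^2$ has unconditional mean at most $36T_jk$. It is at most $48T_jk$ with probability at least $1/4$, and then $u=y$ satisfies \eqref{eq:success}.

Now let $z$ be general. Write $\Prob_z$ for the law of $(z',y)$ and $\mathcal A$ for the event in the lemma. The density $\mathrm d\Prob_m/\mathrm d\Prob_z$ is a Gaussian likelihood ratio. Its second moment under $\Prob_z$ is $e^{|z-m|^2/\sigma_j^2}\le e^{9216k}$. By Cauchy--Schwarz, $1/16\le\Prob_m(\mathcal A)^2\le e^{9216k}\,\Prob_z(\mathcal A)$.
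\end{proof}

\begin{lemma}[Death]\label{lem:death}
Let $x$ be good and $0\le j<J$. A subset of $\{\barE\le50T_jk\}$ whose pairwise distances exceed $r_j/2$ has fewer than $N$ points.
\end{lemma}

\begin{proof}
Suppose that $z_1,\dots,z_N$ are such points, and let $V_1,\dots,V_N$ be their Voronoi cells. We claim that $\Prob(z_i+\sigma_j\xi\notin V_i)\le1/4$. If $\chi\le1$, a union bound over the bisecting hyperplanes gives the bound
\[
Ne^{-r_j^2/(32\sigma_j^2)}=Ne^{-72k}\le1/4 .
\]
If $\chi>1$, leaving $V_i$ requires $|\xi|\ge12\sqrt k$. This has probability at most $d/(144k)\le1/4$.

Intersect $V_i$ with the half-space at $z_i$ given by \eqref{eq:halfspace}. The intersection has $\calN(z_i,\sigma_j^2I)$-measure at least $1/4$. On it,
\[
e^{-\barE(u)/T_j}\ge e^{-50k}e^{-|u-z_i|^2/(2\sigma_j^2)} .
\]
Summing over the cells gives $\calZ(T_j)\ge Ne^{-50k}/4>\kappa^{d/2}e^k$. This contradicts the assumption that $x$ is good.
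\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first assume that all draws from $\nu_z$ are exact and that all estimates $\widehat I$ meet their tolerance.

\textbf{1. The population covers the target.}
Take $(Y,m)$ as in Lemma~\ref{lem:typical}, independent of the algorithm given $x$. Integration by parts gives
\[
\E_{\pi_x}|Y-x|^2=Td+\E_{\pi_x}\langle Y-x,\nabla f(Y)\rangle,
\]
so $(\E_{\pi_x}|Y-x|^2)^{1/2}\le R+\sqrt{Td}$. Hence $|Y-x|\le\sigma_{J-1}$ with probability at least $1-\eta$. Condition on values of $(x,Y,m)$ for which this holds, $x$ is good, and the conclusion of Lemma~\ref{lem:typical} holds. This excludes probability at most $4\eta$.

We show by downward induction that $\calS_j$ has a point within $r_j$ of $m$, except with probability $e^{-k}$ per level. The claim holds for $j=J$, since $|m-x|\le r_0+\sigma_{J-1}\le r_J$. Suppose it holds for $j+1$. By Lemma~\ref{lem:birth}, some candidate $u$ satisfies \eqref{eq:success}, except with probability $\exp(-Be^{-9216k}/16)\le e^{-k}$. Every candidate scanned before $u$ has
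\[
\barE\le48T_jk+2\eta T\le50T_jk .
\]
By Lemma~\ref{lem:death}, the scan does not stop before reaching $u$. So $u$ is either kept or within $r_j/2$ of a kept point. This completes the induction.

As $Je^{-k}\le\eta$, the set $\calS_0$ has a point within $52\sigma_0\sqrt k$ of $Y$ with probability at least $1-5\eta$. In that case $w(Y)\ge w_0$. Thus the random quantity $\beta=\pi_x(w<w_0)$ satisfies $\E\beta\le5\eta$.

\textbf{2. The rejection step.}
Fix $x$, $\calS_0$ and the estimates. With exact weights, the proposal density would be $\pi_xw/\int w\dd\pi_x$. The actual proposal density is within a factor $e^{\pm2\eta}$ of this. So the subprobability density of an accepted draw is within the same factor of
\[
\pi_x\min\{w,w_0\}\Big/\int w\dd\pi_x .
\]
After normalization, it is at least $e^{-4\eta}\pi_x$ on $\{w\ge w_0\}$. Its total variation distance from $\pi_x$ is therefore at most $\beta+4\eta$.

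If $\beta\le1/2$, each trial is accepted with probability at least $w_0/(6N)$, because $w\le N$. All trials then fail with probability at most $e^{-k}\le\eta$. For every value of $\beta$, the error is thus at most $2\beta+5\eta$. The average error is at most $15\eta$.

\textbf{3. Implementation and cost.}
Since $J\le e^k$, the algorithm makes at most $n_0=\kappa^{d/2}e^{Ck}$ calls to Fact~\ref{fact:lv}. Take $\zeta=\eta/n_0$ in each call. Consider the ideal run that uses exact draws and replaces any failed estimate by the exact value. It can be coupled with the actual run so that they differ with probability at most $\eta$. This gives average error $16\eta$.

We have $J=O(\Lambda+\log(d/\eta))$, and each call takes $\poly(d,1/\eta,\Lambda)$ queries. Finally,
\[
n_0=\big(\kappa e^{4C\min\{1,\chi\}}\big)^{d/2}\Big(\frac{J+1}\eta\Big)^C
\le(1+e^{4C}\chi)^{d/2}\Big(\frac{J+1}\eta\Big)^C,
\]
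where the case $\chi\le1$ uses convexity of the exponential.
\end{proof}

\subsection{Proof of Corollary \ref{cor:window}}

Here $\delta\le\chi\le2\delta$. If $\delta=O(\log d/d)$, enlarge $L$ if necessary so that $\delta\ge1/d$, and apply Theorem~\ref{thm:upper}. Otherwise $d\delta/\log d\to\infty$ along a subsequence. Decreasing $L$ only shrinks the class, so we may assume $\delta\le1$. At $\epsilon=\epsilon_0$ we then have $\log(2+R^2/\epsilon)=O(\log d)$. Theorem~\ref{thm:lower} gives $Q\ge e^{\Omega(d\delta)}$, which is superpolynomial in $d$. \qed

\subsection{Proof of Theorem \ref{thm:dro-upper}}

Differentiating \eqref{eq:dro} twice gives
\[
\nabla^2\Phi=\E_{\pi_Y}\nabla_\theta^2\ell+\frac\tau T\,\E_x\Cov_{\pi_x}(\nabla_\theta\ell).
\]
Writing a variance with two independent copies shows that $\|\Cov_{\pi_x}(\nabla_\theta\ell)\|\le L_f^2\Var(\pi_x)$.

Let $\bar y(x)$ be the mean of $\pi_x$. Then $\operatorname{div}\bar y=\Var(\pi_x)/T$, and $\bar y(x)-x=\E_{\pi_x}\nabla f$ has norm at most $R$. Write $x=\bar x+s\xi$ with $\bar x\sim\mu$. Gaussian integration by parts gives
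\[
\E_x\Var(\pi_x)/T=d+\E\langle\xi,\bar y(x)-x\rangle/s\le D .
\]
This proves the bound on $L_\Phi$.

Run Algorithm~\ref{alg:main} with average error $\epsilon_{\rm opt}/(4G)$. The fresh data point is independent of the current iterate. So, conditionally on the past, the gradient estimate has bias at most $\epsilon_{\rm opt}/2$ and norm at most $G$. For $S$ steps of size $r$, the descent lemma and Young's inequality give
\[
\frac1S\sum_{t=0}^{S-1}\E|\nabla\Phi(\theta^t)|^2\le\frac{2\Delta}{rS}+\frac{\epsilon_{\rm opt}^2}4+L_\Phi rG^2 .
\]
Take $r=\epsilon_{\rm opt}^2/(4L_\Phi G^2)$ and $S=\lceil16L_\Phi\Delta G^2/\epsilon_{\rm opt}^4\rceil$, and multiply $S$ by the cost in Theorem~\ref{thm:upper}. \qed

\begin{thebibliography}{99}

\bibitem[Aldous and Vazirani(1994)]{aldous1994}
D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. In \emph{FOCS}, 1994.

\bibitem[arXiv:2612.35381(2026)]{tilting2026}
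\emph{The dimension-free query complexity of exact Gaussian tilting}. arXiv:2612.35381, 2026.

\bibitem[Bakry et~al.(2014)]{bakry2014}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Beier and V\"ocking(2006)]{beier2006}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 2006.

\bibitem[Brigati and Pedrotti(2024)]{brigati2024}
G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

\bibitem[Chen et~al.(2022)]{chen2022}
Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.

\bibitem[Drusvyatskiy et~al.(2016)]{drusvyatskiy2016}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM Journal on Optimization}, 2016.

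\bibitem[He and Zhang(2025)]{he2025}
Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. In \emph{COLT}, 2025.

\bibitem[Holzm\"uller and Bach(2023)]{holzmuller2023}
D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv preprint, 2023.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lee et~al.(2021)]{lee2021}
Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.

\bibitem[Lov\'asz and Vempala(2006)]{lovasz2006}
L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem[Munos(2011)]{munos2011}
R.~Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In \emph{NeurIPS}, 2011.

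\bibitem[Sinha et~al.(2018)]{sinha2018}
A.~Sinha, H.~Namkoong, and J.~Duchi. Certifying some distributional robustness with principled adversarial training. In \emph{ICLR}, 2018.

\bibitem[Spielman and Teng(2004)]{spielman2004}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 2004.

\bibitem[Suggala and Netrapalli(2020)]{suggala2020}
A.~S. Suggala and P.~Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In \emph{ALT}, 2020.

\bibitem[Wang(2025)]{wang2025}
J.~Wang. Iterative sampling methods for Sinkhorn distributionally robust optimization. arXiv:2512.12550, 2025.

\bibitem[Wang et~al.(2021)]{wang2021}
J.~Wang, R.~Gao, and Y.~Xie. Sinkhorn distributionally robust optimization. arXiv preprint, 2021.

\bibitem[Xu and Zhu(2025)]{xu2025}
Z.~Xu and J.-J. Zhu. Gradient flow sampler-based distributionally robust optimization. arXiv:2510.25956, 2025.

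\bibitem[Zhou and Suzuki(2026)]{zhou2026}
H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

\end{thebibliography}

\end{document}
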